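# The Dual Minimax Principle in the Limit Case and the Weak Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every Banach space of dimension at least five, finite or infinite, we construct a Lipschitz functional for which the limit case of the dual (sup–inf) minimax principle fails when criticality is measured by the weak slope. In the same spaces the principle holds for continuous functionals $f$ if one uses the smaller of the weak slopes of $f$ and $-f$, and neither slope can be discarded. On an infinite-dimensional separable Hilbert space, the slope of $f$ alone suffices in the limit case if, in addition, $f-\kappa\|\cdot\|^2$ is weakly sequentially lower semicontinuous for some $\kappa>0$.

**Mathematics Subject Classifications.** 58E05, 49J35, 49J52, 57N20.

**Key words.** duality, engulfing, limit case, minimax principle, weak slope.

## 1. Introduction

This paper asks how far the notion of critical point can be sharpened in the dual form of the minimax principle.

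Throughout, $X$ is a real Banach space, $Q\subset X$ is a compact topological manifold with boundary $\partial Q\ne\emptyset$, and $S\subset X$ is a nonempty closed set disjoint from $\partial Q$. We write $d(x)=\operatorname{dist}(x,S)$. For $f\colon X\to[-\infty,+\infty]$ put

$$a=\inf_S f,\qquad b=\sup_{\gamma^*\in\Gamma^*}\inf_{\gamma^*(S)}f,\qquad c=\inf_{\gamma\in\Gamma}\sup_{\gamma(Q)}f. \tag{1}$$

Here $\Gamma^*$ consists of the homeomorphisms of $X$, and $\Gamma$ of the continuous maps $Q\to X$, that fix $\partial Q$ pointwise. One always has $a\le b$. Under the linking condition

$$\gamma(Q)\cap S\neq\emptyset,\quad\forall\gamma\in\Gamma, \tag{2}$$

one also has $b\le c$. In the limit cases $a=c$ and $a=b$ one looks for a critical point lying on $S$.

The dual value $b$ goes back to Ambrosetti and Rabinowitz [1]. Barletta and Marano [2] studied it for locally Lipschitz functionals. The most general result on the case $a=b$ that we know of in the literature rests on a deformation lemma of Marano and Motreanu [12]. In it, $\Phi^0$ is Clarke's directional derivative.

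THEOREM 1 (Motreanu and Motreanu [14]). *Let $X$ be reflexive and $f=\Phi+\alpha$, with $\Phi$ locally Lipschitz and $\alpha\colon X\to\mathbb R\cup\{+\infty\}$ convex, lower semicontinuous and finite on $\{d\le\delta\}$ for some $\delta>0$. Assume (2), $\sup_Qf<+\infty$ and $\sup_{\partial Q}f\le a=b$. Suppose that $\{u_n\}$ has a convergent subsequence whenever $d(u_n)\to0$, $f(u_n)\to a$ and*

$$\Phi^0(u_n;v-u_n)+\alpha(v)-\alpha(u_n)\ge-\varepsilon_n\|v-u_n\|,\quad\forall v\in X, \tag{3}$$

*with $\varepsilon_n\to0$. Then some $u\in S$ satisfies $f(u)=a$ and $\Phi^0(u;v-u)+\alpha(v)-\alpha(u)\ge0$ for all $v\in X$.*

The closedness hypothesis also listed in [14] is automatic, because $f$ is locally Lipschitz on $\{d<\delta\}$.

A finer notion of critical point is provided by the metric theory of [3, 4, 7, 8].

DEFINITION 1 (Degiovanni and Marzocchi [4]). Let $f$ be finite and continuous near $u$. The *weak slope* $|df|(u)$ is the supremum of the numbers $\sigma\ge0$ for which there are $r>0$ and a continuous map $H\colon B_r(u)\times[0,r]\to X$ with

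$$\|H(x,t)-x\|\le t,\qquad f(H(x,t))\le f(x)-\sigma t.$$

We set $m_f=\min\{|df|,|d(-f)|\}$. Both $|df|$ and $m_f$ are lower semicontinuous. If $f$ is locally Lipschitz, with Clarke gradient $\partial f$, then [4] and the identity $\partial(-f)=-\partial f$ give

$$\operatorname{dist}(0,\partial f(u))\le m_f(u)\le|df|(u). \tag{4}$$

For continuous functionals, the minimax principle for $c$ holds with $|df|$, including the limit case and the location on $S$ (see [3]). Since Theorem 1 weakens $a=c$ to $a=b$ at no cost, one might expect the same for the weak slope. The difficulty is that the deformations of the metric theory need not be injective, so they do not act on $\Gamma^*$.

We show that, when $\dim X\ge5$, the dual principle reaches the middle term of (4) but not the last one. Here and below, $\dim X\ge5$ includes infinite dimension.

Our counterexample uses Lickorish's knotted contractible manifolds [11]. Notions of criticality for piecewise affine functions were compared by Ioffe and Lewis [6]. Grunert, Kühnel and Rote [5] showed that homological and strong regularity of generic piecewise linear (PL) functions first differ in dimension five. Our positive results use the two-sided engulfing scheme of Stallings [18], combined in infinite dimension with the graph trick of Klee [9].

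Section 2 contains the counterexamples. In Section 3 we prove a deformation theorem with homeomorphisms and deduce the dual principle for $m_f$. Section 4 shows that $|df|$ suffices in the limit case for a class of functionals arising from elliptic problems.

## 2. A Counterexample for the Weak Slope

Write points of $\mathbb R^5$ as $x=(v,z)\in\mathbb R^3\times\mathbb R^2$, with maximum norms $|v|$, $|z|$, $|x|$. Let $C=[-1,1]^5$, and let $\ell$ be the closed curve $\{(0,z):|z|=1\}$.

LEMMA 1. *There is a piecewise affine, positively homogeneous function $g\colon\mathbb R^5\to\mathbb R$ such that*

(i) *$g(0,z)=|z|$ for all $z$;*

(ii) *$\ell$ is not null-homotopic in $\{g>0\}$;*

(iii) *$\inf_{\mathbb R^5}|dg|>0$.*

*Proof.* By [11, Theorem 1], the PL 4-sphere $\partial C$ contains a compact contractible PL submanifold $M$ whose complement is not simply connected. By general position, $\partial C\setminus M$ contains a simple closed polygon that is not null-homotopic there. Polygons are unknotted in the 4-sphere [15], so after a PL homeomorphism we may assume that this polygon is $\ell$.

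Triangulate $\partial C$ so that $\ell$ is a subcomplex and $M$ is a full subcomplex. Put $g=-1$ at the vertices of $M$ and $g=1$ at the other vertices. Extend $g$ linearly to the cone over each simplex. Then (i) holds. Radial projection maps $\{g>0\}$ into $\partial C\setminus M$, which gives (ii).

Every set $\{g<t\}$, $t\in\mathbb R$, is contractible. For $t>0$ it is star-shaped. For $t\le0$ it is homeomorphic to $(\{g<0\}\cap\partial C)\times\mathbb R$, and the first factor deformation retracts onto $M$ because $M$ is full.

We next construct a continuous $h\colon\mathbb R^5\to\mathbb R^5$ and a constant $K>0$ with

$$|h(x)-x|\le K,\qquad g(h(x))\le g(x)-\tfrac12. \tag{5}$$

Each $x$ is a nonnegative combination of the vertices of a simplex. Grouping these by the sign of $g$ gives a continuous decomposition $x=x^++x^-$. Every simplex lies in a face of $C$, so $|x|=|x^+|+|x^-|$ and $g(x)=|x^+|-|x^-|$. For $|x|\ge1$ set

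$$h(x)=\Big(1-\frac1{|x|}\Big)x^++\Big(1+\frac1{|x|}\Big)x^-.$$

Then $|h(x)-x|\le1$ and $g(h(x))=g(x)-1$.

Triangulate $C$ so finely that $g$ oscillates by less than $1/2$ on the closed star of each simplex $\Delta$. Let $m(\Delta)$ be the minimum of $g$ on that star. The inclusion

$$h(\Delta)\subset\{g<m(\Delta)-\tfrac12\}$$

holds for $\Delta\subset\partial C$. The sets on the right are contractible, and $m(\Delta')\le m(\Delta)$ when $\Delta'$ is a face of $\Delta$. Hence $h$ extends over $C$, skeleton by skeleton, with this inclusion valid for every $\Delta$. This proves (5).

Finally, put $H(x,t)=(t/K)\,h(Kx/t)$ for $t>0$ and $H(x,0)=x$. By (5), $H$ is continuous, $|H(x,t)-x|\le t$ and $g(H(x,t))\le g(x)-t/(2K)$. Thus (iii) holds. □

Our counterexample has the ordinary saddle point geometry.

THEOREM 2. *Let $\dim X\ge5$. There exist a splitting $X=V\oplus S$ into closed subspaces with $\dim V=3$, a compact convex neighborhood $Q$ of $0$ in $V$, a number $\sigma>0$ and a Lipschitz function $f\colon X\to\mathbb R$ such that (2) holds,*

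$$\max_{\partial Q}f<0=a=b,$$

*and $|df|(u)\ge\sigma$ whenever $|f(u)|\le\sigma$. Moreover, $f$ is a piecewise affine function of five continuous linear functionals.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $g$, and put $k(v,z)=\frac12|z|-2L|v|$. By Lemma 1(i), $g(v,z)\ge|z|-L|v|$, so

$$g(x)\ge k(x)+\tfrac12|x|. \tag{6}$$

Enlarging $v$ or shrinking $z$ radially shows that $|dk|\ge1/2$ away from the origin. Define

$$F(x)=\min\big\{g(x),\ \max\{1-|x|,\ k(x)\}\big\}.$$

Identify $\mathbb R^5$ with a subspace of $X$, and let $P\colon X\to\mathbb R^5$ be a bounded projection. Set

$$f=F\circ P,\quad V=\mathbb R^3\times\{0\},\quad S=(\{0\}\times\mathbb R^2)\oplus\ker P,\quad Q=\{v\in V:|v|\le2\}.$$

Condition (2) follows from Brouwer's theorem. Since $F(0,z)\ge|z|/2$ and $F(0)=0$, we have $a=0$. Also,

$$F(v,z)\le-1\quad\text{if }|v|=2,\ |z|\le2. \tag{7}$$

*The slope estimate.* A deformation $H$ for $F$ gives the deformation $u-Pu+H(Pu,t)$ for $f$, and all norms on $\mathbb R^5$ are equivalent. It therefore suffices to treat $F$.

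On the open set $\{|x|>2,\ |F|<1\}$ we have $F=k$, so $|dF|\ge1/2$ there. By compactness and lower semicontinuity, it remains to show that $|dF|(x)>0$ at each zero $x$ of $F$.

If $|x|<1$, then $F=g$ near $x$ and Lemma 1 applies. Let $|x|\ge1$. If $g(x)=0$, then $k(x)<0$ by (6), so $|x|=1$ and $F=\min\{1-|\cdot|,g\}$ near $x$. If $g(x)>0$, then $F=\max\{1-|\cdot|,k\}$ near $x$, and the claim is clear unless both entries vanish at $x$.

Thus we may assume that $|x|=1$ and that $F$ is locally the minimum or maximum of $1-|\cdot|$ and $j$, where $j\in\{g,k\}$ and $j(x)=0$. Let $H$ be a deformation for $j$ at $x$ with rate $\sigma_1>0$. Put $\widetilde H(y,t)=(1+3t)H(y,t)$. For $y$ near $x$ and small $t$, using the homogeneity of $j$, we get

$$|\widetilde H(y,t)-y|\le5t,\qquad|\widetilde H(y,t)|\ge|y|+t,\qquad j(\widetilde H(y,t))\le j(y)-\tfrac12\sigma_1t.$$

Both entries decrease at a positive rate, so $|dF|(x)>0$.

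*The equality $b=0$.* Suppose that $f>0$ on $\gamma^*(S)$ for some $\gamma^*\in\Gamma^*$. Put $U=\{f\circ\gamma^*>0\}$. The set

$$\{v+w:\ v\in V,\ w\in S,\ \|v\|<\operatorname{dist}(w,X\setminus U)\}$$

is open and contractible. Its image $O$ under $\gamma^*$ satisfies $\gamma^*(S)\subset O\subset\{f>0\}$.

Let $\Psi\colon X\to V$ be $(\gamma^*)^{-1}$ followed by the projection along $S$. Its zero set is $\gamma^*(S)$, and it is the identity on $\partial Q$. By (7) and homotopy invariance,

$$\deg(\Psi(\cdot,z),\operatorname{int}Q,0)=1\quad\text{for }|z|\le2. \tag{8}$$

Let $T\subset\mathbb R^2$ be the Euclidean circle of radius 2 about $0$. Approximate $\Psi$ on $Q\times T$ by a smooth map having $0$ as a regular value. If the approximation is close enough, the degrees (8) are unchanged for $z\in T$, and the zero set lies in $O\cap(\operatorname{int}Q\times T)$.

This zero set is a finite union of circles $Z_i$, which we give the preimage orientation. Let $n_i$ be the degree of the projection $Z_i\to T$. Counting zeros with signs over a common regular value of these projections, we obtain from (8) that $\sum_in_i=\pm1$.

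On $Z_i$ we have $F>0$ and $|x|>1$, hence $k>0$. The homotopy $(v,z)\mapsto(sv,z)$, $0\le s\le1$, keeps $Z_i$ in $\{k>0\}\subset\{g>0\}$. So $Z_i$ is freely homotopic to $\ell^{n_i}$ in $\{g>0\}$.

On the other hand, $Z_i$ contracts in $O$, and $P(O)\subset\{g>0\}$. Hence $[\ell]^{n_i}=1$ in $\pi_1(\{g>0\})$ for every $i$. As $\sum_i n_i=\pm1$, it follows that $[\ell]=1$, contrary to Lemma 1(ii). Therefore $b\le0=a$. □

Since $b$ is a sup–inf, one might hope to use the weak slope of $-f$ instead. This also fails.

EXAMPLE 1. Let $\dim X\ge5$, and let $P$ be as above. Take

$$f=-g\circ P,\qquad Q=\{(0,z):|z|\le1\},\qquad S=\{f\ge0\}.$$

Then $f=-1$ on $\partial Q=\ell$, and (2) follows from Lemma 1(ii). Since $\inf_Sf=0=\max_Qf$, we have $a=b=c=0$. Yet $\inf_X|d(-f)|>0$ by Lemma 1(iii).

For $X=\mathbb R^5$, the function in Theorem 2 is piecewise affine and coercive on $S$. No such example exists in lower dimension. The local argument below is close to that of [5].

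PROPOSITION 1. *Let $n\le4$ and let $f\colon\mathbb R^n\to\mathbb R$ be continuous and piecewise affine. If $a=b\in\mathbb R$ and $S\cap\{f\le a+1\}$ is compact, then $|df|(u)=0$ for some $u\in S$ with $f(u)=a$.*

*Proof.* Assume $a=0$. We claim that near a zero $u$ with $|df|(u)>0$ there is a PL chart in which $f$ has the sign of the last coordinate. We may take $u=0$ and $f$ positively homogeneous. Then $|df|>0$ everywhere, by lower semicontinuity and scaling.

The open set $\{f<0\}$ is nonempty and contractible. Indeed, any map of a sphere into it can be scaled close to $0$ and coned off in $\{f\le0\}$. The deformation of Definition 1 then pushes the cone into $\{f<0\}$, keeping its boundary there. The claim follows at once for $n=1$.

For $n>1$, let $x$ be a zero of $f$ on the boundary $B$ of the unit cube. Near $x$, the function $f$ factors through the linear projection along $x$, and this projection is a PL chart of $B$. Restricting and projecting a deformation shows that the factor has positive weak slope. By induction, $B\cap\{f\le0\}$ and $B\cap\{f\ge0\}$ are PL manifolds with common boundary $B\cap\{f=0\}$. The first is contractible and has dimension at most three, so its boundary is a sphere. By the PL Schoenflies theorem in these dimensions [13], both are balls. Coning proves the claim.

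Suppose now that $|df|>0$ on the compact set $S\cap\{f=0\}$. At each of its points choose a homeomorphism, compactly supported in such a chart away from $\partial Q$, that moves this point and strictly increases the last coordinate of every point it moves. A finite composition $\eta\in\Gamma^*$ of these maps sends $S$ into $\{f>0\}$. Since $\eta(S)\cap\{f\le1\}$ is compact, we get $b>0$, a contradiction. □

## 3. A Two-Sided Dual Minimax Principle

We need three known results.

LEMMA 2 (Corvellec, Degiovanni and Marzocchi [3, Theorem 2.8]). *Let $R\subset X$ be open and $f\colon R\to\mathbb R$ continuous, with $|df|>\sigma>0$. There are continuous maps $H\colon R\times[0,+\infty[\,\to R$ and $\tau\colon R\to\,]0,+\infty[$ such that $\|H(x,t)-x\|\le t$ for all $t$, and $f(H(x,t))\le f(x)-\sigma t$ for $t\le\tau(x)$.*

LEMMA 3 (Stallings [18]). *Let $M$ be a connected PL $n$-manifold without boundary and $U\subset M$ an open set with $(M,U)$ being $(n-3)$-connected. Let $Z$ be a closed subpolyhedron of $M$ with $\dim Z\le n-3$ and $Z\setminus U$ compact. Then $Z\subset h(U)$ for some compactly supported homeomorphism $h$ of $M$.*

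Let $\Sigma=X\cup\{\infty\}$, where the neighborhoods of $\infty$ are the complements of bounded sets. Stereographic projection identifies $\Sigma$ with the unit sphere of $X\times\mathbb R$.

LEMMA 4 (Klee [10], Schori [17], Toruńczyk [19]). *Let $\dim X=\infty$ and let $\mathcal U$ be an open cover of $X$. There is a homeomorphism $\Xi\colon X\times\Sigma\to X$ such that $x$ and $\Xi(x,y)$ always lie in a common member of $\mathcal U$.*

Indeed, $\Sigma$ is homeomorphic to $X$ by [10], and $X$ to a Hilbert space by [19]. The assertion is then the stability theorem for Hilbert manifolds (see also [16, Chapter 2]).

We shall often use the following consequence of partitions of unity. If a condition on $(x,t)$ holds for all large $t$, or for all small $t>0$, locally uniformly in $x$, then it holds along the graph of a positive continuous function $t(x)$.

DEFINITION 2. Let $O\subset X$ be open. A *deformation in $O$* is a continuous map $D\colon X\times[0,1]\to X$ such that $D(\cdot,0)=\mathrm{id}$, $D(O\times[0,1])\subset O$, $\|D(x,t)-x\|$ is bounded, and $D(x,t)=x$ for $x$ outside some closed subset of $X$ contained in $O$.

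LEMMA 5. *Let $f\colon X\to\mathbb R$ be continuous. Let $\varphi,\psi\colon X\to\mathbb R$ be Lipschitz with constant $L<\sigma$, and assume $\sup(\psi-\varphi)<+\infty$. For $\nu>0$ put*

$$p=(\varphi-f)/\nu,\qquad q=(f-\psi)/\nu. \tag{9}$$

*If $|df|>\sigma$ on $R=\{p<3,\ q<6\}$, there is a deformation $D$ in $R$ such that*

(i) *$p(D(x,t))\ge p(x)$ and $q(D(x,t))\le q(x)$;*

(ii) *$p(D(x,1))>1$ whenever $q(x)\le4$.*

*Proof.* Take $H$ and $\tau$ from Lemma 2, and put $\tau_1=\tau\min\{1,(2-p)_+,(5-q)_+\}$. For $s\in[0,1]$ let $T_s(x)=H(x,s\tau_1(x))$ on $R$, and $T_s(x)=x$ elsewhere. This is continuous in $(x,s)$. On $R$ we have

$$p(T_sx)-p(x)\ge\frac{\sigma-L}{\nu}\,s\tau_1(x)\ge\frac{\sigma-L}{\nu}\|T_sx-x\|,\qquad q(T_sx)\le q(x). \tag{10}$$

Let $q(x)\le4$ and $x_j=T_1^jx$. Suppose that $p(x_j)\le1$ for all $j$. Then $\sum_j\tau_1(x_j)<+\infty$ by (10). So $x_j$ converges to a point of $\{p\le1,\ q\le4\}$ at which $\tau_1=0$, which is impossible. Hence $p(x_j)>1$ for some $j$.

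Define $\Pi(x,j+s)=T_s(T_1^jx)$ for $j=0,1,\dots$ and $s\in[0,1]$. The condition "$q(x)>4$ or $p(\Pi(x,t))>1$" holds for all large $t$, locally uniformly in $x$. Choose a continuous $\omega(x)>0$ satisfying it, and set $D(x,t)=\Pi(x,t\omega(x))$.

Then (i) and (ii) hold, $R$ is preserved, and only points of $\{p\le2,\ q\le5\}$ move. The displacement is bounded by (10), because $-6-\sup(\psi-\varphi)/\nu<p<3$ on $R$. □

Replacing $(f,\varphi,\psi)$ by $(-f,-\psi,-\varphi)$ interchanges $p$ and $q$. The next two lemmas convert a pair of opposite deformations into one homeomorphism.

LEMMA 6. *Let $\dim X=\infty$ and let $p,q\colon X\to\mathbb R$ be continuous. Let $N,N'$ be open sets with*

$$E:=\{p\le3,\ q\le3\}\subset N\subset\overline N\subset N'.$$

*Suppose there are deformations $D_p$ in $N\cap\{p<3\}$ and $D_q$ in $N\cap\{q<3\}$ such that $p(D_p(x,1))>1$ and $q(D_q(x,1))>1$ for $x\in E$. Then some homeomorphism of $X$, equal to the identity outside $N'$, maps $\{p\le0\}$ into $\{q>0\}$.*

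*Proof.* Let $D$ be a deformation in an open set $O$. We first construct a homeomorphism $K$ of $X\times\Sigma$, equal to the identity outside $O\times\Sigma$, with

$$K(x,0)\in\{D(x,1)\}\times\Sigma,\quad\forall x\in X. \tag{11}$$

Choose continuous functions $r,\lambda\colon O\to\,]0,1]$ such that, for $w\in O$, all balls $B_{r(w)}(D(w,t))$ lie in $O$, and $\|D(w,s)-D(w,t)\|\le r(w)/2$ whenever $|s-t|\le\lambda(w)$. Put $w_j=D(w,\min\{j\lambda(w),1\})$ and

$$k_{w,j}(x)=x+\Big(1-\frac{\|x-w_j\|}{r(w)}\Big)_+(w_{j+1}-w_j).$$

This is a $\frac12$-Lipschitz perturbation of the identity. Hence it is a homeomorphism whose inverse is continuous in $(w,x)$. It sends $w_j$ to $w_{j+1}$, and it is the identity once $j\lambda(w)\ge1$.

Let $k_w=\cdots\circ k_{w,1}\circ k_{w,0}$ for $w\in O$, and $k_w=\mathrm{id}$ otherwise. The composition is locally finite in $w$, and $k_w=\mathrm{id}$ for $w$ outside a closed set contained in $O$. Moreover, $k_w(w)=D(w,1)$. Therefore

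$$K(x,y)=\big(k_{x+y}(x),\ x+y-k_{x+y}(x)\big)$$

is a homeomorphism of $X\times X$ satisfying (11). It moves $(x,y)$ only if $x\in O$ and $\|y\|\le1+\sup_{w,t}\|D(w,t)-w\|$. So it extends by the identity to $X\times\Sigma$.

Let $K_p$ be obtained in this way from $D_p$. Let $K_q$ be obtained from $D_q$ and then conjugated by the inversion $y\mapsto y/\|y\|^2$, which interchanges $0$ and $\infty$. Consider the closed sets

$$A=K_p^{-1}(\{p\le1\}\times\Sigma),\qquad B=K_q^{-1}(\{q\le1\}\times\Sigma).$$

We have $A\subset\{p<3\}\times\Sigma$ and $B\subset\{q<3\}\times\Sigma$. Thus a fiber $\{x\}\times\Sigma$ can meet both only if $x\in E$. By (11), $A$ misses $E\times\{0\}$ and $B$ misses $E\times\{\infty\}$.

Consequently there is a continuous $\rho\colon X\to[1,+\infty[$, equal to 1 outside $N$, such that for $x\in E$

$$(x,y)\in A\ \Rightarrow\ \|y\|>1/\rho(x),\qquad(x,y)\in B\ \Rightarrow\ \|y\|<\rho(x).$$

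The homeomorphism $\Lambda(x,y)=(x,\rho(x)^2y)$ moves $A$ off $B$. Hence $\theta=K_q\Lambda K_p^{-1}$ maps $\{p\le1\}\times\Sigma$ into $\{q>1\}\times\Sigma$, and it is the identity outside $N\times\Sigma$.

Cover $X$ by open sets on which $p$ and $q$ oscillate by less than 1, each contained in $N'$ or in $X\setminus\overline N$. With $\Xi$ from Lemma 4, the map $\Xi\theta\Xi^{-1}$ has the required properties. □

LEMMA 7. *Let $5\le n=\dim X<\infty$, and let $f,\varphi,\psi,p,q$ be as in Lemma 5. Suppose that $m_f>\sigma$ on $N=\{p<6,\ q<6\}$ and that the components of $N$ have uniformly bounded diameters. Then some homeomorphism of $X$, equal to the identity outside $N$, maps $\{p\le0\}$ into $\{q>0\}$.*

*Proof.* Take a locally finite linear triangulation of $X$ such that $p$ and $q$ oscillate by less than 1 on each simplex. Let $Y_0$ be its $(n-3)$-skeleton. Let $Y_1$ be the union of the simplices of the barycentric subdivision that miss $Y_0$. Then $\dim Y_1=2\le n-3$. Let $W$ be the union of the closed simplices that meet both $\{p\le3\}$ and $\{q\le3\}$. It is a closed polyhedron contained in $\{p<4,\ q<4\}$.

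Put $M=\{p<3,\ q<4\}$ and $U=M\cap\{p>0\}$. The deformation of Lemma 5 preserves $M$ and $U$, and it carries $M$ into $U$. So $(M',M'\cap U)$ is $(n-3)$-connected for each component $M'$ of $M$.

The set $Y_0\cap W\cap\{p\le0\}$ is closed in $X$ and contained in $M$. By the diameter bound, it meets each component in a compact set, and the components it meets form a locally finite family. Apply Lemma 3 in each of them to $Y_0\cap W\cap M'$. We obtain a homeomorphism $h_p$ of $X$, equal to the identity outside $M$, such that

$$A:=h_p(\{p\le0\})\subset\{p<3\},\qquad A\cap Y_0\cap W=\emptyset.$$

Symmetrically, there is a homeomorphism $h_q$, equal to the identity outside $\{p<4,\ q<3\}$, such that

$$B:=h_q(\{q\le0\})\subset\{q<3\},\qquad B\cap Y_1\cap W=\emptyset.$$

Let $s\colon X\to[0,1]$ be affine on the simplices of the subdivision, with $s=i$ on $Y_i$. For each simplex $\Delta\subset W$ there is $\varepsilon_\Delta>0$ with $s\ge\varepsilon_\Delta$ on $A\cap\Delta$ and $s\le1-\varepsilon_\Delta$ on $B\cap\Delta$. Choose a continuous $\rho\ge1$, equal to 1 outside $\{p<4,\ q<4\}$, such that $\varepsilon_\Delta^{1/\rho}>1-\varepsilon_\Delta$ on each such $\Delta$.

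A point with $0<s<1$ is uniquely of the form $(1-s)y_0+sy_1$, with $y_i\in Y_i$ in the smallest simplex of the subdivision containing it. Define $\Lambda$ by replacing $s$ with $s^{1/\rho(y_0)}$, and let $\Lambda$ fix $Y_0\cup Y_1$. Then $\Lambda$ is a homeomorphism that preserves every simplex and is the identity outside $\{p<5,\ q<5\}$.

Any simplex meeting both $A$ and $B$ lies in $W$, so $\Lambda(A)\cap B=\emptyset$. The required map is $h_q^{-1}\Lambda h_p$. □

We can now prove the deformation theorem.

THEOREM 3. *Let $\dim X\ge5$ and let $f\colon X\to\mathbb R$ be continuous. Let $\varphi,\psi\colon X\to\mathbb R$ be Lipschitz with constant $L<\sigma$, with $\sup(\psi-\varphi)<+\infty$. Suppose that, for some $\mu>0$,*

$$m_f>\sigma\quad\text{on }G=\{\varphi-\mu\le f\le\psi+\mu\}.$$

*Then there is a homeomorphism $\eta\colon X\to X$ such that*

(i) *$\eta(x)=x$ for $x\notin G$;*

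(ii) *$\eta(\{f\ge\varphi\})\subset\{f>\psi\}$.*

*Proof.* If $\dim X=\infty$, take $\nu=\mu/7$ in (9). Apply Lemma 5 to $f$ and to $-f$, and then Lemma 6 with $N=\{p<6,\ q<6\}$ and $N'=\{p<7,\ q<7\}$.

Let $X=\mathbb R^n$ and $m=2^n$. For $r>0$, the functions $\prod_{l=1}^n(1-|x_l/r-j_l|)_+$, $j\in\mathbb Z^n$, form a partition of unity. Summing over each class of $j$ modulo 2 gives a partition of unity $\chi_1,\dots,\chi_m$ with Lipschitz constants $O(1/r)$. The components of each set $\{\chi_i>0\}$ are open cubes of side $2r$. Put

$$\beta=(\psi+\tfrac\mu2-\varphi)_+,\qquad\lambda_i=\chi_1+\dots+\chi_i,\qquad\varphi_i=\varphi+\lambda_i\beta-\frac{i\mu}{2m}.$$

Then $\varphi_0=\varphi$ and $\varphi_m\ge\psi$. Since

$$\varphi+\lambda_i\beta=(1-\lambda_i)\varphi+\lambda_i\max\{\varphi,\psi+\tfrac\mu2\},$$

the Lipschitz constant of $\varphi_i$ is at most $L+\operatorname{Lip}(\lambda_i)\sup\beta$. Fix $r$ so large that this is less than $\sigma$ for every $i$.

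Define $p,q$ by (9) for the pair $(\varphi_{i-1},\varphi_i)$, with $\nu=\mu/(24m)$. Then $p+q=12-\chi_i\beta/\nu$, so $\chi_i\beta>0$ on $N=\{p<6,\ q<6\}$. Hence the components of $N$ lie in cubes of side $2r$. On $N$ we also have $\varphi_{i-1}\ge\varphi-\mu/2$ and $\varphi_i\le\psi+\mu/2$, so $N\subset G$.

Lemma 7 gives a homeomorphism $\eta_i$, equal to the identity outside $G$, that maps $\{f\ge\varphi_{i-1}\}$ into $\{f>\varphi_i\}$. Take $\eta=\eta_m\circ\dots\circ\eta_1$. □

The dual minimax principle follows.

THEOREM 4. *Let $\dim X\ge5$.*

(i) *Suppose that $f$ is finite and continuous on $\{d<\delta\}$ for some $\delta>0$, and that $a=b\in\mathbb R$. Then there is a sequence $\{u_n\}$ with*

$$d(u_n)\to0,\qquad f(u_n)\to a,\qquad m_f(u_n)\to0. \tag{12}$$

*If it has a convergent subsequence, then some $u\in S$ with $f(u)=a$ satisfies $|df|(u)=0$ or $|d(-f)|(u)=0$.*

(ii) *If $f\colon X\to\mathbb R$ is continuous and $\max_{\partial Q}f<b<+\infty$, there is a sequence with $f(u_n)\to b$ and $m_f(u_n)\to0$.*

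*Proof.* (i) Assume that $a=0$ and that no sequence satisfies (12). After decreasing $\delta$, the set $\{d\le\delta\}$ misses $\partial Q$, $f$ is finite and continuous on it, and $m_f>\sigma>0$ on $\{d<\delta,\ |f|<\delta\}$. Let $\tilde f\colon X\to\mathbb R$ be a continuous function equal to $f$ on $\{d\le\delta\}$.

Consider $\tilde f$ with $\varphi=\sigma d/2$ and $\psi=\mu=\varepsilon$. The set $G$ of Theorem 3 lies in $\{d\le6\varepsilon/\sigma,\ |\tilde f|\le2\varepsilon\}$, so that theorem applies for small $\varepsilon>0$. It gives $\eta\in\Gamma^*$ with $\tilde f>\varepsilon$ on $\eta(S)$. Since $\eta(S)\subset S\cup G\subset\{d<\delta\}$, we get $b\ge\varepsilon$, a contradiction. The last assertion follows from the lower semicontinuity of $m_f$.

(ii) Otherwise Theorem 3 applies, for small $\varepsilon$, with $\varphi=b-\varepsilon$, $\psi=b+\varepsilon$ and $\mu=\varepsilon$, and it gives $\eta\in\Gamma^*$. Choose $\gamma^*\in\Gamma^*$ with $f\ge b-\varepsilon$ on $\gamma^*(S)$. Then $f>b+\varepsilon$ on $\eta(\gamma^*(S))$, contrary to (1). □

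*Remark 1.* For $\dim X\ge5$, Theorem 4 contains Theorem 1. In that setting $\partial f\subset\partial\Phi+\partial\alpha$ on $\{d<\delta\}$, so (4) gives (3) with $\varepsilon_n=m_f(u_n)$.

The condition $m_f(u)=0$ is strictly stronger than $0\in\partial f(u)$. For example, let $f(z)=\operatorname{Re}(ze^{i\log|z|})$ on $\mathbb C$. This is a linear function composed with a bi-Lipschitz homeomorphism, so $m_f(0)>0$. However, $f(e^\pi z)=-e^\pi f(z)$, so the convex set $\partial f(0)$ is symmetric and contains $0$.

*Remark 2.* By Theorem 2 and Example 1, neither alternative in Theorem 4(i) can be omitted in any space to which it applies. For general continuous functions in dimension at most four we make no claim.

## 4. Functionals Arising in Boundary Value Problems

For elliptic functionals, the quadratic term provides the upward deformation without any information on $|d(-f)|$.

THEOREM 5. *Let $X$ be an infinite-dimensional separable Hilbert space. Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be finite and continuous on $\{d<\delta\}$ for some $\delta>0$. Suppose that $f-\kappa\|\cdot\|^2$ is weakly sequentially lower semicontinuous for some $\kappa>0$. If $a=b\in\mathbb R$, there is a sequence with*

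$$d(u_n)\to0,\qquad f(u_n)\to a,\qquad|df|(u_n)\to0.$$

*If it has a convergent subsequence, then $|df|(u)=0$ for some $u\in S$ with $f(u)=a$.*

*Proof.* Assume that $a=0$ and that there is no such sequence. Choose $\delta,\sigma,\tilde f$ as in the proof of Theorem 4(i), with $|df|$ in place of $m_f$. Fix $\varepsilon>0$ with

$$7\varepsilon<\delta,\qquad26\varepsilon/\sigma<\delta/4,\qquad32\varepsilon/\kappa<(\delta/4)^2.$$

Put $p=(\sigma d/2-\tilde f)/\varepsilon$, $q=(\tilde f-\varepsilon)/\varepsilon$, $N=\{d<\delta/2\}$ and $N'=\{d<\delta\}$. Then

$$\{p<6,\ q<6\}\subset\{d<\delta/4,\ |f|<\delta\},$$

so Lemma 5 supplies the deformation $D_p$ required in Lemma 6. It remains to construct a deformation $D_q$ in

$$O=N\cap\{q<3\}=\{d<\delta/2,\ f<4\varepsilon\}$$

with $f(D_q(x,1))>2\varepsilon$ on $E=\{p\le3,\ q\le3\}$.

Let $\{e_n\}_{n\ge0}$ be an orthonormal basis. For $s\in[0,1]$ put $e(n+s)=\cos(\pi s/2)e_n+\sin(\pi s/2)e_{n+1}$. Then $e(s)\rightharpoonup0$ as $s\to+\infty$. For $u\in O$ let

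$$\tau(u)=\tfrac12\min\{\operatorname{dist}(u,X\setminus O),\sqrt{\varepsilon/\kappa}\}.$$

For all large $s$, locally uniformly in $(x,u)\in X\times O$, we have

$$|(u-x,e(s))|\le\tfrac12\tau(u), \tag{13}$$

$$f(u+te(s))\ge f(u)+\kappa t^2-\tfrac\kappa2\tau(u)^2,\quad\forall t\in[0,\tau(u)]. \tag{14}$$

Inequality (13) follows from the weak convergence of $e(s)$. For (14), write $k=f-\kappa\|\cdot\|^2$, and let $v_n\to u$, $s_n\to+\infty$ and $0\le t_n\le\tau(v_n)$. Then

$$f(v_n+t_ne(s_n))-f(v_n)-\kappa t_n^2=k(v_n+t_ne(s_n))-k(v_n)+o(1).$$

The right side has nonnegative lower limit, since $k$ is continuous at $u$ and weakly sequentially lower semicontinuous. This proves the assertion. Choose a continuous function $s(x,u)$ satisfying (13) and (14).

For $x\in O_0=\{d<\delta/4,\ |f|<4\varepsilon\}$ define

$$x_0=x,\qquad\tau_j=\tau(x_j),\qquad x_{j+1}=x_j+\tau_j\,e(s(x,x_j)).$$

The polygonal path $\Pi(x,\cdot)$ with $\Pi(x,j)=x_j$ stays in $O$, and $\Pi$ is continuous. By (14), $f(x_{j+1})\ge f(x_j)+\kappa\tau_j^2/2$, so $\sum_j\tau_j^2\le16\varepsilon/\kappa$. By (13),

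$$\|x_j-x\|^2\le2\sum_i\tau_i^2\le32\varepsilon/\kappa<(\delta/4)^2.$$

The coordinates of $x_j-x$ are nonnegative and nondecreasing in $j$. Hence $x_j$ converges in norm to a point $x_\infty$ with $d(x_\infty)<\delta/2$. Since $\tau_j\to0$, we have $x_\infty\notin O$, and therefore $f(x_\infty)=4\varepsilon$.

Thus $f(x_j)>3\varepsilon$ for some $j$. By (14), $f>2\varepsilon$ along the path from any such index on. So there is a continuous $\omega\colon O_0\to\,]0,+\infty[$ with $f(\Pi(x,\omega(x)))>2\varepsilon$.

The closed set $E_0=E\cap\{f\le3\varepsilon\}$ lies in $O_0$. Take a continuous $\chi\colon X\to[0,1]$ equal to 1 on $E_0$, with support in $O_0$. Set $D_q(x,t)=\Pi(x,t\chi(x)\omega(x))$ on $O_0$, and $D_q(x,t)=x$ elsewhere. This is a deformation in $O$. The inequality $f(D_q(x,1))>2\varepsilon$ holds on $E_0$ by the choice of $\omega$. It holds on $E\setminus E_0$ because there $f(x)>3\varepsilon$.

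Lemma 6 now gives $\eta\in\Gamma^*$ that maps $S\subset\{p\le0\}$ into $N'\cap\{f>\varepsilon\}$. This contradicts $b=0$. The last assertion follows from the lower semicontinuity of $|df|$. □

*Remark 3.* One cannot allow $\kappa=0$, since the functional of Theorem 2 is weakly continuous.

EXAMPLE 2. Let $X=H_0^1(\Omega)$, where $\Omega\subset\mathbb R^n$ is a bounded domain and $n\ge3$. Let $J$ be a Carathéodory function with $|J(x,t)|\le C(1+|t|^r)$ for some $1\le r<2n/(n-2)$. Let $A(x,t)$ be a bounded symmetric Carathéodory matrix with $A\ge2\kappa I$, $\kappa>0$. Let $\alpha\colon X\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite on $\{d<\delta\}$. Consider

$$f(u)=\frac12\int_\Omega A(x,u)\nabla u\cdot\nabla u\,dx+\int_\Omega J(x,u)\,dx+\alpha(u).$$

This functional is continuous on $\{d<\delta\}$. After subtracting $\kappa\int_\Omega|\nabla u|^2dx$, the first integrand is still nonnegative and convex in $\nabla u$. The second integral is weakly sequentially continuous by the compact Sobolev embedding. Hence $f-\kappa\|\cdot\|^2$ is weakly sequentially lower semicontinuous, and Theorem 5 applies whenever $a=b\in\mathbb R$.

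The case $A=I$ includes the energy of the resonant variational–hemivariational inequality in [14]. When $A$ depends on $u$, the functional need not be locally Lipschitz, and Theorem 1 is then unavailable.
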